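# Switching curves for a flexible server in two station tandem clearing systems with arbitrary rates and holding costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two exponential stations in tandem must be cleared of jobs at minimum expected linear holding cost. Each station has a dedicated server, and a flexible server can help at either one. Collaboration on a job may be full, partial, or impossible, and idling is allowed. Papachristos and Pandelis proved that the flexible server follows a switching curve of slope at least −1, assuming one inequality between the holding costs and two between the service rates. We prove that the curve exists for all positive rates and costs, and that either rate inequality alone gives the slope bound. When the downstream holding cost is the larger one, we prove their conjecture that a second curve determines when to idle. Finally, the curves are nondecreasing if collaboration in the upstream station is full, and we construct partially collaborative systems in which the first curve decreases.

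## I. Introduction

We consider a line of two stations, each with its own server, and a cross-trained server who can be moved between them. The line starts with a given backlog and receives no new work. We ask whether an allocation that minimizes holding costs can always be described by thresholds on the downstream queue. Hopp and Van Oyen [1] survey the use of cross-trained workers, and Ahn, Duenyas, and Zhang [2] treat the clearing problem with two flexible servers.

Most results for lines with dedicated servers assume that rates add when two servers share a job, and that dedicated servers never idle. In this setting Farrar [3], [4] obtained a switching curve with slope at least −1. Curves of this kind were also obtained by Wu, Lewis, and Veatch [5], by Pandelis [6] for jobs that may leave after the first station, and, under further conditions, by Pandelis [7] for servers with operating costs. For servers that cannot share a job, Pandelis [8] proved a threshold structure when the upstream holding cost is the larger one and the flexible server is no faster than the dedicated ones. He supported the other cases numerically. Discounted and average cost criteria, which we do not consider, are studied in [9].

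The closest work is that of Papachristos and Pandelis [10] on partial collaboration. Let $h_i$ be the holding cost rate in Station $i$, and let $\nu_i$ and $\mu_i$ be the rates of the dedicated and the flexible server there. Their main theorem gives a switching curve with slope at least −1 when

$$h_1\ge h_2,\qquad \nu_2\ge\mu_2,\qquad\text{and}\qquad \mu_1\ge\mu_2 .$$

Their experiments suggested that the curve exists without the two rate conditions, and that the slope bound needs only one of them. For $h_1<h_2$ they conjectured a policy with two thresholds. They proved this for $\nu_2=0$, and for a single upstream job when collaboration is full or $\nu_2\ge\mu_2$.

We prove all of these statements for positive rates and costs. The switching curve needs none of the three conditions, and the slope bound holds whenever $\mu_2\le\max(\mu_1,\nu_2)$, for any holding costs (Theorem 1). The two-threshold conjecture is true (Theorem 2). Both theorems also cover the noncollaborative model of [8]. When upstream collaboration is full, we raise the lower bound on the slope from −1 to 0, which to our knowledge is new even for additive rates. Under partial collaboration the value −1 can be attained (Theorem 3).

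Section II sets up the model and a conservation law on which the proofs rest. Section III contains the results and Section IV concludes. The longer proofs are in the Appendix.

## II. Problem Formulation and Preliminaries

Each job is served in Station 1, then in Station 2, and then leaves. Service times are exponential. Preemption and idling are allowed, and moving the flexible server is free. Throughout, $h_i,\nu_i,\mu_i>0$. Two servers in Station $i$ work at total rate $R_i=\nu_i+\mu_i$ on separate jobs. If the station holds only one job, their rate is $r_i=\nu_i+\xi_i$, where

$$(\mu_i-\nu_i)^+\le\xi_i\le\mu_i. \tag{1}$$

The upper endpoint is full collaboration, and the interior is the partial collaboration of [10]. The lower endpoint is the noncollaborative model, in which the faster server takes the job. Note that $\mu_i\le r_i\le R_i\le 2r_i$.

Let $V(x,y)$ be the minimum expected cost of clearing $x$ jobs in Station 1 and $y$ jobs in Station 2. Put $c(x,y)=h_1x+h_2y$ and $h=h_1-h_2$. We choose the unit of cost so that $h_2=R_2$. Define

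$$F(x,y)=V(x,y)-V(x-1,y+1),\qquad G(x,y)=V(x,y)-V(x,y-1),$$

with $F(0,y)=G(x,0)=0$. For $x,y\ge1$ let

$$E(x,y)=F(x,y)-F(x,y-1)=G(x,y)-G(x-1,y+1). \tag{2}$$

The optimality equation is

$$c=\max_{\rho}\,(\rho_1F+\rho_2G), \tag{3}$$

where $\rho$ ranges over the feasible pairs of service rates. For $x,y\ge2$ it gives

$$F(1,0)=\frac{h_1}{r_1},\quad F(x,0)=\frac{h_1x}{R_1},\quad G(0,1)=\frac{R_2}{r_2}\in[1,2],\quad G(0,y)=y. \tag{4}$$

The positivity statement in the next lemma is known from [8], [10].

**Lemma 1.** *We have $G(x,y)\ge G(0,y)\ge y$. If $h\ge0$, then $F(x,y)>0$ for $x\ge1$, and $F(1,y)\ge h/r_1$.*

*Proof.* Use induction on $2x+y$. If $\rho$ attains (3) at a state with $x,y\ge1$, then (2) gives

$$(\rho_1+\rho_2)G(x,y)=c(x,y)-\rho_1F(x,y-1)+\rho_1G(x-1,y+1), \tag{5}$$

$$(\rho_1+\rho_2)F(x,y)=c(x,y)+\rho_2F(x,y-1)-\rho_2G(x-1,y+1). \tag{6}$$

Since $\rho_1F(x,y-1)\le c(x,y-1)$, we have $G(x,y)>0$. We may therefore assume that Station 2 makes full use of the servers not working upstream. Let $\rho_2'$ be its rate under the same allocation at $(x,y-1)$. By (3) and (4), the right side of (5) is at least

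$$R_2+\rho_2'G(0,y-1)+\rho_1G(0,y+1)\ge(\rho_1+\rho_2)G(0,y).$$

The right side of (6) is at least $h+\rho_2F(x,y-1)$, which gives the other claims. ∎

Let $a_1=\xi_1$ and $b_1=\xi_2$, and let $a_x=\mu_1$ and $b_y=\mu_2$ for $x,y\ge2$. For $x,y\ge1$, equation (3) becomes

$$c=\nu_1F^++\nu_2G+\max(a_xF,\,b_yG). \tag{7}$$

We classify these states as follows.

- A state is *up* if $F\ge0$ and $a_xF\ge b_yG$. The rates $(\nu_1+a_x,\nu_2)$ are optimal.
- It is *down* if $F\ge0$ and $a_xF<b_yG$. The rates $(\nu_1,\nu_2+b_y)$ are optimal.
- It is *idle* if $F<0$. The rates $(0,\nu_2+b_y)$ are optimal.

"The optimal policy" refers to this choice. It places the flexible server in Station 1 exactly in the up states. We often use two consequences of (3):

$$R_1F+\nu_2G\le c\quad(x\ge2),\qquad \nu_1F^++R_2G\le c\quad(y\ge2). \tag{8}$$

Define

$$K=R_1R_2-\nu_1\nu_2,\quad \alpha=\frac{\mu_2}{K},\quad \beta=\frac{\mu_1}{K},\quad \kappa=\nu_1\alpha,\quad L=\frac{\nu_2}{R_1},\quad s=\beta h-\alpha R_2 .$$

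Then $R_1\alpha+\nu_2\beta=\kappa+R_2\beta=1$ and $L\kappa+\mu_2/R_1=\alpha R_2$. We measure $F$ and $G$ from the point at which the flexible server would be indifferent:

$$u=F-\alpha c,\qquad v=\beta c-G.$$

Equation (2) becomes the conservation law

$$u(x,y)+v(x,y)=u(x,y-1)+v(x-1,y+1)+s. \tag{9}$$

By (4), $u(1,0)>0$, and $u(x,0)=Lv(x,0)>0$ for $x\ge2$. By Lemma 1,

$$v(x,y)\le\beta h_1x-\kappa y. \tag{10}$$

We also use the decision function $d=\mu_1F-\mu_2G=\mu_1u+\mu_2v$ of [10].

**Lemma 2.** *Let $x,y\ge1$.*

*i) If $d\ge0$, then $u\ge0$. If $d<0$, then $v<0$ and $c\le\nu_1F^++R_2G$, with equality for $y\ge2$.*

*ii) If $(x,y)\ne(1,1)$, then $d,u,v$ are all nonnegative or all negative.*

*iii) If $x\ge2$ and $v\ge0$, the state is up and $u=Lv$. If $y\ge2$ and the state is up, then $v\ge0$.*

*Proof.* If $d\ge0$, (7) gives $c\le R_1F+\nu_2G\le F/\alpha$. If $d<0$, it gives $c\le\nu_1F^++R_2G<G/\beta$. With (8), this proves (i). The inequalities (8) imply $u\le Lv$ for $x\ge2$ and $\nu_1u\le R_2v$ for $y\ge2$, which proves (ii). Part (iii) follows from (ii) and the definition of an up state. ∎

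For a function $z$ of the state, write $z_x(n)=z(x,n-x)$, so that $n$ is the total number of jobs. The symbol $\Delta$ denotes the backward difference in $n$, or equivalently in $y$. Put $\tilde d=\xi_1F_1-\mu_2G_1$ and $E_1(1)=-1$. Then $\tilde d(1)\ge0$, and for all $n\ge1$,

$$E_1(n)=G_1(n)-n=\beta h-\kappa n-v_1(n)\ge-1. \tag{11}$$

**Lemma 3.** *Let $n\ge2$.*

*i) If $\tilde d(n-1)\ge0$, then $r_1E_1(n)+\nu_2\Delta E_1(n)\le\mu_2$. Otherwise $E_1(n)\le E_1(n-1)^+$.*

*ii) If $\tilde d(n)\ge0$, or if $n\ge3$ and $F_1(n)\ge0$, then $r_1E_1(n)+\nu_2\Delta E_1(n)\ge\mu_2-(-\tilde d(n))^+$.*

*iii) If $\tilde d(n)\ge0$, then $\Delta E_1(n)>0$ and $\tilde d(n-1)>0$.*

*Proof.* By (3), for every $n\ge1$,

$$r_1F_1+\nu_2E_1\le h+\mu_2n. \tag{12}$$

The slack is zero if $\tilde d\ge0$, and it is $(-\tilde d)^+$ if $n\ge3$ and $F_1\ge0$. Taking differences gives (ii) and the first part of (i).

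If $\tilde d(n-1)<0$, then $\nu_1F_1^++R_2E_1$ is at least $h$ at $n-1$ by (7), and at most $h$ at $n$ by (8). Hence $E_1(n)>0$ forces $\Delta E_1(n)\le0$, which completes (i).

Induction in (i) gives $E_1<\mu_2/r_1$. If $\tilde d(n)\ge0$, part (ii) then gives $\Delta E_1>0$, and $\Delta\tilde d=\xi_1E_1-\mu_2(1+\Delta E_1)<0$. ∎

## III. The Optimal Policy

### A. Optimality of threshold policies

The proof in [10] shows that the decision functions decrease in $y$ everywhere. A single change of sign is enough, and this holds for all parameters.

**Lemma 4.** *Let $x\ge1$, $y\ge2$, and $(x,y)\ne(1,2)$. If $v(x,y)\ge0$, then $v(x,y-1)\ge0$.*

For the slope we use the property

$$(P_x):\qquad v_x(n)\ge0\ \Longrightarrow\ v_{x+1}(n)\ge v_x(n),\qquad n\ge\max(x+1,3).$$

It passes easily from $x$ to $x+1$. The next two lemmas start the induction.

**Lemma 5.** *If $h\le0$ or $\mu_2\le\mu_1$, then $(P_1)$ holds. If $h\le0$, then also $u_2(n)\ge u_1(n)$ for every $n\ge2$ with $u_1(n)\ge0$.*

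**Lemma 6.** *Let $h>0$, $s<0$, and $\mu_2\le\nu_2$. Then $(P_2)$ holds, and $\tilde d(n)\ge0$ implies $v_2(n)\ge0$ for $n\ge3$.*

**Theorem 1.** *For all positive rates and costs satisfying (1), and each $x\ge1$, there is an integer $t_1(x)\ge1$ such that the optimal policy places the flexible server in Station 1 for $y<t_1(x)$ and in Station 2 for $y\ge t_1(x)$. Moreover, $t_1(x+1)\ge t_1(x)-1$ for all $x\ge1$ if any one of the following holds:*

$$\mu_2\le\mu_1,\qquad \mu_2\le\nu_2,\qquad h_1\le h_2,\qquad \mu_1(h_1-h_2)\ge\mu_2h_2 .$$

*Proof.* Let $(x,y)$ be up, with $y\ge2$. Then $v(x,y)\ge0$, so (10) bounds $y$. The state $(x,y-1)$ is up by Lemma 3(iii) if $x=1$, and by Lemmas 2 and 4 if $x\ge2$. Thus $t_1(x)$ exists.

For the slope it suffices to show $v(x+1,y-1)\ge0$. The fourth condition says that $s\ge0$. In that case $v(x,j)\ge0$ for $2\le j\le y$ by Lemma 4. Equation (9) and Lemma 2 then give $v(x+1,j)\ge0$ successively for $j=1,\dots,y-1$.

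Now let $s<0$. By Lemmas 5 and 6, it remains to show that $(P_{x-1})$ implies $(P_x)$ for $x\ge2$. Use induction on $n$. At $n=x+1$,

$$v_{x+1}(n)-v_x(n)=\beta h+G(x,1)>1-\beta R_2>0 .$$

Let $n>x+1$ and $v_x(n)\ge0$. Lemma 4 and the induction hypothesis give $u_{x+1}(n-1)\ge u_x(n-1)$. Also $v_x(n)\ge v_{x-1}(n)$, either by $(P_{x-1})$ or because the right side is negative. By (9), $u_{x+1}+v_{x+1}\ge u_x+v_x\ge0$ at $n$. By Lemma 2, these sums are $(1+L)v_{x+1}$ and $(1+L)v_x$. ∎

Some condition is needed for the slope bound. Example 1 of [10] is a numerical instance in which the bound fails, and it violates all four conditions.

### B. Optimality of idling policies with two thresholds

By Lemma 1, no state is idle when $h_1\ge h_2$. The opposite case rests on the following lemma.

**Lemma 7.** *If $h\le0$, then $E(x,y)\le0$ for $x\ge1$ and $y\ge2$.*

**Theorem 2.** *Let $h_1<h_2$. For all positive rates satisfying (1), and each $x\ge1$, there is an integer $t_2(x)\ge t_1(x)$ such that the optimal policy idles the dedicated server of Station 1 exactly when $y\ge t_2(x)$.*

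*Proof.* By Lemma 7, $F(x,y)$ is nonincreasing in $y\ge1$. As in [10, Theorem 4], it is eventually negative by induction on $x$. Indeed, for large $y$ we have $R_2G=c$ at $(x-1,y+1)$, so (8) gives $R_2E(x,y)\le h<0$. Finally, an idle state is not up. ∎

### C. Optimality of monotone policies

**Theorem 3.** *i) If $\xi_1=\mu_1$, then $t_1$ is nondecreasing, and so is $t_2$ when $h_1<h_2$. This holds for all positive rates and costs and every $\xi_2$ in (1).*

*ii) Fix $\nu_1,\mu_1,\xi_1$ satisfying (1), with $0<\xi_1<\mu_1$. There are rates $\nu_2,\mu_2$ with $\mu_2\le\min(\mu_1,\nu_2)$ such that $t_1(2)=t_1(1)-1$ for $h_1=h_2$ and every $\xi_2\in[0,\mu_2]$.*

The systems in (ii) satisfy all three conditions of [10]. Hence the bound −1 cannot be raised under those conditions, however small the loss from collaboration is. In these systems the flexible server works upstream mainly to keep Station 2 from running out of jobs. With two upstream jobs the next one is delivered at rate $R_1$ instead of $r_1$, so this risk is smaller.

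## IV. Conclusion

For positive rates and linear costs, the clearing problem has a threshold solution under full, partial, and no collaboration. There is one curve if $h_1\ge h_2$ and there are two otherwise. The slope of the first curve can fall below −1 only if $\xi_1<\mu_1$, $\mu_2>\max(\mu_1,\nu_2)$, and $0<\mu_1(h_1-h_2)<\mu_2h_2$. We have not determined exactly where it does so within this region, nor exactly when the curves are nondecreasing for $\xi_1<\mu_1$.

## Appendix

We use the constants

$$\pi=\frac{\nu_2}{R_1+\nu_2}\ \le\ p=\frac{\nu_2}{r_1+\nu_2}\ \le\ q=\frac{R_2}{\nu_1+R_2}.$$

### Proof of Lemma 4

Fix $x$, suppress it from the notation, and put $e(y)=v(x-1,y+1)+s$. Then (9) reads $\Delta u=e-v$.

*Case $s\le0$.* We show by induction on $x$ that $v(y)\ge0$ implies $\Delta v(y)<0$. Here $y\ge3$ if $x=1$, and $y\ge1$ if $x\ge2$. Note that $\Delta v=\beta R_2-\Delta G$.

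Let $x=1$, $y\ge3$, and $v(y)\ge0$. If the state is up, Lemma 3(iii) gives $\Delta G>1>\beta R_2$. Otherwise it is down, and (8) at $y-1$ gives $\nu_1E+R_2\Delta G\ge R_2$. By (11), $E<\beta h\le\alpha R_2$. So again $\Delta G>\beta R_2$.

Let $x\ge2$. Lemma 1 gives $\Delta v(1)<0$. Suppose $y\ge2$ and $v(y)\ge0$. If $e(y)<v(y)$, then $u(y-1)>u(y)\ge0$, and Lemma 2 gives the claim. Otherwise $v(x-1,y+1)\ge-s\ge0$, so the induction hypothesis gives $e(1)>\dots>e(y)\ge0$. By (9) and Lemma 2, $u(j)=Lv(j)\ge0$ for all $j\le y$. Therefore

$$(1+L)\Delta v(j)=L\Delta v(j-1)+\Delta e(j)<0$$

successively for $j=2,\dots,y$.

*Case $s>0$.* Here $h>0$, so $F>0$. We show by induction on $x$ that

$$y\ge2,\quad v(y)<0\quad\Longrightarrow\quad v(y+1)<v(y). \tag{13}$$

This holds for $x=0$, where $v(y)=-\kappa y$. For $x\ge1$, let $y_0\ge1$ be the first index with $u<0$. The inequality $u(y)<\min(0,u(y-1))$ holds at $y_0$. We show that it passes from $y$ to $y+1$.

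It implies $e(y)<v(y)<0$. Hence $v(x-1,y+1)<0$, and (13) for $x-1$ gives $e(y+1)<e(y)$. With $w=u+v$, we obtain

$$w(y+1)=u(y)+e(y+1)<w(y)<0 .$$

By Lemma 2, $u(y+1)=qw(y+1)$. Also $u(y)\ge qw(y)$, with equality if $y\ge2$. Thus $u(y+1)<u(y)$, and $v(y+1)<v(y)$ if $y\ge2$. Since $v(y)\ge0$ for $2\le y<y_0$, this proves (13) and the lemma. ∎

### Proof of Lemma 5

*Step 1: notation and identities.* Let $\mathcal Lz=z+L\Delta z$. We use the following comparison rule: if $z(j)\ge z'(j)$ and $\mathcal Lz\ge\mathcal Lz'$ at $j+1,\dots,n$, then $z(n)\ge z'(n)$. Define

$$\hat v_2(2)=v(2,0),\qquad \mathcal L\hat v_2=v_1+s\quad(n\ge3).$$

By (9) and Lemma 2, $\hat v_2$ and $v_2$ first become negative at the same index, and they agree before it. Put

$$\delta_0=v_1+\kappa n=\beta h-E_1,\qquad \delta_1=\hat v_2-v_1,\qquad U=u_1/L,\qquad D=U-\hat v_2,$$

$$\omega=-E_1\le1,\qquad m=R_1F_1+\nu_2G_1-c_1=\nu_2(U-v_1).$$

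The definitions and (12) give

$$Ku_1=\nu_2d_1+\mu_2m,\qquad Kv_1=R_1d_1-\mu_1m,\qquad m\le(\mu_1-\xi_1)F_1. \tag{14}$$

For $n\ge3$, equation (9) gives

$$\Delta u_1=s-\delta_0,\qquad \mathcal LD=m/\nu_2-\delta_0,\qquad L\Delta D=\delta_1-\delta_0. \tag{15}$$

If $n\ge3$ and $F_1\ge0$, then (7) and (14) give

$$h=\nu_1F_1+R_2E_1+\tilde d^+,\qquad m=d_1-\tilde d^+,\qquad K\delta_0=\nu_1(\mu_1F_1-\mu_2E_1)+\mu_1\tilde d^+. \tag{16}$$

In particular, $m\ge0$ if $n\ge3$ and $v_1\ge0$. We also have

$$F(1,1)\le F(2,0). \tag{17}$$

This follows from (4) if $E_1(2)\le0$. Otherwise $G(1,1)>2$ and $F(1,1)>0$. Adding $r_1F+\nu_2G\le c$ and $\nu_1F+r_2G\le c$ at $(1,1)$ then gives $R_1F(1,1)\le2h_1$.

*Step 2: the case $h>0$, $\mu_2\le\mu_1$.* We compare $d_2$ with $d_1$, as in [10, Lemma 6(i)]. By (14) and (1), $m\le\nu_1F_1$. Hence (16) gives, for $n\ge3$,

$$\mu_1m-\mu_2\Delta m=(\mu_1-\mu_2)m(n)+\mu_2m(n-1)\le\nu_1(\mu_1F_1-\mu_2E_1)\le K\delta_0 .$$

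By (14) and (15),

$$\mathcal L(R_1d_1)=K(v_1+s-\delta_0)+\mu_1m-\mu_2\Delta m\le\mathcal L(K\hat v_2).$$

At $n=2$, (17) gives $R_1d_1\le R_1\mu_1F(2,0)=K\hat v_2$. Thus $K\hat v_2\ge R_1d_1$ for all $n\ge2$. If $v_1(n)\ge0$ with $n\ge3$, Lemma 4 and (14) give $\hat v_2\ge v_1\ge0$ at $3,\dots,n$. This proves $(P_1)$.

*Step 3: an estimate for $\mu_2\le\nu_2$ and any $h$.* Let $n\ge2$ and $f\ge0$, and suppose $F_1(j)\ge f$ for $j=1$ and for $3\le j\le n$. We claim that

$$Y(n):=\alpha h-LD(n)\ge(r_1-\mu_1)f/R_1. \tag{18}$$

By (15) and (16), at the indices $3,\dots,n$,

$$R_1\mathcal LY=h-\nu_2E_1-m=(r_1-\mu_1)F_1+|\tilde d|-\mu_2\omega .$$

Put $\tau=\tilde d/\mu_2$ and $z=(\nu_2/\mu_2)\,[Y-(r_1-\mu_1)f/R_1]$. Then

$$z(j)\ge\pi\,[\,z(j-1)+|\tau(j)|-\omega(j)\,]. \tag{19}$$

We prove $z\ge\omega^+\min(\tau^+,1)$ by induction. Lemma 3(i) gives $\omega(2)\ge0$. Also

$$Y(2)=F(2,0)-F(1,1)=(2r_1-R_1)F_1(1)/R_1+\omega(2),$$

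so $z(2)\ge\omega(2)$.

Let $j\ge3$. If $\omega(j)\le0$ or $\tau(j)\le-\omega(j)$, we need only $z(j)\ge0$, which follows from (19). Otherwise $\omega(j)>0$ and $\tau(j)>-1$, so Lemma 3(ii) gives $\omega(j)\le p\,\omega(j-1)$. Consequently

$$\tau(j-1)-\tau(j)=1+\omega(j-1)-\omega(j)+\xi_1\omega(j)/\mu_2\ge1 .$$

Thus $\tau(j-1)>0$, and Lemma 3(ii) also gives $\omega(j-1)\le p$. Hence $\omega(j)\le p^2\le\pi$, where we used $R_1\le2r_1$. There are two subcases.

- If $\tau(j)\ge0$, then $z(j-1)\ge\omega(j)$, and (19) gives $z(j)\ge\pi\tau(j)\ge\omega(j)\tau(j)$.
- If $\tau(j)<0$, then $z(j-1)+|\tau(j)|\ge\omega(j)(1-|\tau(j)|)+|\tau(j)|\ge\omega(j)$, so $z(j)\ge0$.

This proves (18).

*Step 4: the case $h\le0$.* By (17), $u_2(2)\ge u_1(2)$.

Suppose $\mu_2\le\nu_2$ and $v_1(n)\ge0$ with $n\ge3$. By Lemmas 2 and 4, we can apply (18) with $f=0$. It gives $\hat v_2\ge U\ge v_1\ge0$ at $3,\dots,n$, which proves both assertions.

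If $\mu_2>\nu_2$, we show that $v_1(3)<0$, so that by Lemma 4 nothing remains to prove. First, $r_1F_1(2)\le2\mu_2$. This follows from (12) if $E_1(2)\ge0$, and from $h_1\le R_2<2\mu_2$ otherwise. If $v_1(3)\ge0$, then $E_1(3)<0$ by (11). This gives the contradiction

$$r_1F_1(2)>\mu_1F_1(3)\ge\mu_2G_1(3)\ge2\mu_2 .\qquad∎$$

### Proof of Lemma 6

We keep the notation of the previous proof. Since $h>0$, we have $F_1>0$. Define

$$\hat v_3(3)=v(3,0),\qquad \mathcal L\hat v_3=\hat v_2+s\quad(n\ge4),\qquad \delta_2=\hat v_3-\hat v_2 .$$

Then $\mathcal L\delta_2=\delta_1$. For $(P_2)$ it suffices to prove $\delta_2\ge0$ on the interval $I=\{n\ge3:v_2(n)\ge0\}$, since then $\hat v_3=v_3$ on $I$. We allow $\delta_1$ to be negative and control its cumulative effect through $D$. Put

$$k=\frac{\nu_1\nu_2}{R_1R_2},\qquad \gamma=\min(1,4k),\qquad C=\frac{\gamma(1-k)}{k}-1 .$$

Since $\mu_2\le\nu_2$, we have $k\ge\nu_1/(2R_1)$. Hence $k\le1/4$ implies $R_1\le2\mu_1$.

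Let $n_0\ge1$ be the last index with $\tilde d\ge0$, which exists by (10). For $n>n_0$ with $n\ge3$, the state $(1,n-1)$ is down, so $v_1=kU$. Set

$$E^*=\sup_nE_1(n)^+,\qquad \bar\delta=\beta h-E^*\le\delta_0 .$$

*Step 1: the indices up to $n_0$.* For $3\le n\le n_0$, Lemma 3 gives $r_1E_1+\nu_2\Delta E_1=\mu_2$. Therefore

$$\mathcal L\delta_1=s-L\Delta v_1=\beta h-(r_1/R_1)E_1\ge\bar\delta .$$

Also $\delta_1(2)=\beta h+G(1,1)\ge\bar\delta$. If $I$ is nonempty, then $\delta_2(3)=\beta h+G(2,1)\ge\bar\delta$. With $n_*=\max(n_0,3)$, we get

$$\delta_1\ge\bar\delta\quad(2\le n\le n_0),\qquad \delta_2\ge\bar\delta\quad(n\in I,\ n\le n_*). \tag{20}$$

*Step 2: $\bar\delta>0$, and $D\le C\bar\delta$ for $n\ge n_*$.*

Suppose first that $E^*=0$, so that $\bar\delta=\beta h>0$. Then $F_1$ is nonincreasing, and (16) for large $n$ shows that $F_1\ge h/\nu_1$ throughout. By (18),

$$Y\ge0,\qquad Y\ge\frac{(\nu_1-\mu_1)h}{\nu_1R_1}=\alpha h-L\Big(\frac1k-2\Big)\beta h .$$

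For $k\ge1/4$ the second bound is $D\le C\bar\delta$. For $k<1/4$ the first gives $D\le\alpha h/L\le2\beta h\le C\bar\delta$.

Now suppose $E^*>0$. By Lemma 3, $E_1$ attains $E^*$ at some $\bar n\in\{n_0,n_0+1\}$. Since $E_1(2)\le0$, we have $\bar n\ge3$. At $\bar n$, Lemma 1 and (16) give

$$2\mu_2E_1\le R_2E_1\le h-\nu_1F_1\le\xi_1F_1 .$$

Moreover, (1) gives $(\mu_1-\xi_1)/(\mu_1-\xi_1/2)\le\min(1,2\nu_1/R_1)\le\gamma$. The last identity in (16) now shows that $\bar\delta>0$ and

$$\gamma K\bar\delta\ge\nu_1(\mu_1-\xi_1)F_1(\bar n)+\gamma\mu_1\tilde d(\bar n)^+. \tag{21}$$

We next check that $kU(\bar n)\le\gamma\bar\delta$. If $\gamma=1$, use $kU\le v_1\le\delta_0$. Otherwise (14) and (16) give

$$KkU\le\nu_1(\mu_1-\xi_1)F_1+kR_1\tilde d^+,$$

and we use (21) with $kR_1\le\gamma\mu_1$.

By (15) and $s<0$, the sequence $U$ decreases. Hence for $n>n_0$,

$$\mathcal LD=(1-k)U-\delta_0\le C\bar\delta .$$

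At $n_0$ we have $F_1(n_0)\le F_1(\bar n)$. Since $K/(\nu_1\nu_2)=(1-k)/k$, (14), (20), and (21) give

$$D(n_0)=m(n_0)/\nu_2-\delta_1(n_0)\le C\bar\delta .$$

The comparison rule completes this step. Together with (20), it also gives $\hat v_2>v_1\ge0$ for $3\le n\le n_0$, which is the second assertion of the lemma.

*Step 3: a convex lower bound.* Define $\Psi(z)=0$ for $z\le0$, and

$$\Psi(z)=\frac{k}{1-k}\Big[(1+kz)^{1/k}-1-z\Big],\qquad z\ge0 .$$

This function is nonnegative, convex, and continuously differentiable. It satisfies

$$(1+kz)\Psi'(z)=\Psi(z)+kz,\qquad z\ge0. \tag{22}$$

We claim that $\Psi'\le1$ on $(-\infty,C]$, and hence $\Psi\le1$ there. We may assume $C>0$, that is, $k<1/2$. The claim is equivalent to $k(1+kC)^{1/k-1}\le1$.

For $k\ge1/4$, use $1+kC\le3/2$ and the inequality $(3/2)^j\le1+j$ for real $j\in[0,3]$. For $k<1/4$, the number $w=kC=k(3-4k)$ lies in $[2k,1/2]$, so $\ln(1+w)\le w(1-w/3)\le w(1-2k/3)$. The logarithm of $k(1+kC)^{1/k-1}$ is therefore at most

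$$\ln k+(1-k)(3-4k)(1-2k/3)\le\ln k+3-9k+9k^2\le\tfrac74-\ln6<0 .$$

The middle expression is largest at $k=1/6$, because its derivative is $(1-3k)(1-6k)/k$.

Now take $n\in I$ with $n>n_*$, and put $z=D/\bar\delta\le C$. Since $v_1=kU$,

$$\delta_1=(1-k)\hat v_2-kD\ge-kz\bar\delta .$$

Convexity and (15) give

$$\mathcal L\big[\bar\delta\,\Psi(z)\big]\le\bar\delta\,\Psi(z)+\Psi'(z)(\delta_1-\bar\delta)\le\delta_1=\mathcal L\delta_2 .$$

For $z\le0$, the second inequality says that $\delta_1\ge0$. For $z>0$ it follows from (22), since

$$\bar\delta(\Psi-\Psi')=-kz\bar\delta(1-\Psi')\le\delta_1(1-\Psi').$$

At $n_*$ we have $\delta_2\ge\bar\delta\ge\bar\delta\,\Psi(z)$. The comparison rule gives $\delta_2\ge\bar\delta\,\Psi(z)\ge0$ on the rest of $I$. ∎

### Proof of Lemma 7

For $x=1$, (8) gives $R_2E\le h\le0$. Let $x\ge2$ and assume the lemma for $x-1$. For $y\ge3$, the optimal rates $\rho$ at $(x-1,y)$ are feasible at $(x-1,y-1)$. So $\rho_1E+\rho_2\Delta G\ge R_2$ at $(x-1,y)$, and

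$$\Delta G(x-1,y)\ge1,\qquad y\ge3. \tag{23}$$

Let $y_0\ge0$ be the last index with $v(x,y_0)\ge0$. By Lemma 5 and the proof of Theorem 1, $(P_{x-1})$ holds. Hence $v(x,y)\ge v(x-1,y+1)$ for $1\le y\le y_0$, which says that $E(x,y)\le\beta h\le0$. We also have

$$u(x,y_0)\ge u(x-1,y_0+1). \tag{24}$$

This is immediate if the right side is negative. Otherwise it follows from Lemma 5 for $x=2$, and from $(P_{x-1})$ and Lemma 2 for $x\ge3$.

Suppose $j\ge y_0+2$ and $E(x,j-1)\le0$. Lemma 2(i) at $j-1$ and (8) at $j$ give $\nu_1\Delta(F^+)+R_2\Delta G\le R_2$ at $(x,j)$. By (2) and (23), $\Delta G(x,j)\ge1+E(x,j)$. These two inequalities force $E(x,j)\le0$.

Now suppose $E(x,y)>0$ for some $y\ge2$. Then $y>y_0$, and by the last paragraph $E(x,j)>0$ for all $y_0<j\le y$. Using (24) and the induction hypothesis,

$$F(x,y)>F(x,y_0)\ge F(x-1,y_0+1)+\alpha h\ge F(x-1,y+1)+\alpha h .$$

Thus $u(x-1,y+1)<u(x,y)<0$, and $c=\nu_1F^++R_2G$ at both states. Subtracting gives

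$$R_2E(x,y)=h-\nu_1\big[F(x,y)^+-F(x-1,y+1)^+\big]\le(1-\kappa)h\le0,$$

a contradiction. ∎

### Proof of Theorem 3

*Part (i).* Since $\xi_1=\mu_1$, the feasible rates are the same for all $x\ge1$, and $F(x,0)=c(x,0)/R_1$. By (7), a state is up exactly when

$$F\ge\theta_yc,\qquad \theta_y=\frac{b_y}{R_1b_y+\nu_2\mu_1}\le\alpha .$$

Write $\nabla z(x,y)=z(x+1,y)-z(x,y)$, and put

$$W=c\,\nabla F-h_1F,\qquad Z=h_1G-c\,\nabla G .$$

The inequality $W\ge0$ says that $F/c$ does not decrease from $x$ to $x+1$. It therefore suffices to prove either $W\ge0$ everywhere or $\nabla F\ge\alpha h_1$ everywhere. Define $(f,g)$ in three cases:

- (a) if $h\le0$, let $(f,g)=(0,h_1/R_2)$;
- (b) if $h>0$ and $\beta h_1<1$, let $(f,g)=(h/\nu_1,1)$;
- (c) if $\beta h_1\ge1$, let $(f,g)=(\alpha h_1,\beta h_1)$.

In each case $f\ge0$, $g\ge\beta h_1$, and $\nu_1f+R_2g=h_1$. Hence $\rho_1f+\rho_2g\le h_1$ for all feasible $\rho$.

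Let $x,y\ge1$, and let $\rho$ and $\rho'$ be the optimal rates at $(x,y)$ and $(x+1,y)$. By (3),

$$\rho_1\nabla F+\rho_2\nabla G\le h_1\le\rho_1'\nabla F+\rho_2'\nabla G. \tag{25}$$

Applying (3) to $(F/c,G/c)$ gives $\rho_1W-\rho_2Z\le0\le\rho_1'W-\rho_2'Z$. So $\bar\rho_1W=\bar\rho_2Z$ for some convex combination $\bar\rho$ of $\rho$ and $\rho'$. In particular, $W+Z\ge0$ implies $W,Z\ge0$. By (2),

$$(W+Z)(x,y)=W(x,y-1)+Z(x-1,y+1)+R_2\nabla F(x,y-1)-h\nabla G(x-1,y+1). \tag{26}$$

In case (b) we need an explicit lower bound on $Z$. Put $\Lambda=R_2/\nu_1$ and $\sigma=h(1-\Lambda)^+$. For $y\ge2$ we have $W=\lambda_x(y)Z$, where $\lambda_x(y)=\bar\rho_2/\bar\rho_1\in[L,\Lambda]$. This ratio is $L$ if both states are up and $\Lambda$ if both are down. Set $\lambda_0(y)=\lambda_x(1)=\Lambda$, and define

$$\zeta_x(1)=0,\qquad \zeta_x(y+1)=\lambda_x(y)\zeta_x(y)+\sigma y .$$

In case (a), set $\zeta_x=0$. We prove by induction on $x\ge0$ that, for $y\ge2$,

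$$\nabla G(x,y)\le g,\qquad\text{and in cases (a), (b),}\quad Z(x,y)\ge\zeta_x(y). \tag{27}$$

The required inequalities for $W$ and $\nabla F$ are obtained along the way.

*Base.* In cases (b) and (c) we have $g\ge1$, and (6) gives

$$(\rho_1+\rho_2)F(1,y)\ge h_1+\rho_2[F(1,y-1)-g].$$

Since $F(1,0)\ge f$, it follows that $F(1,y)\ge f$. Thus $F(1,y)^+\ge f$ in all three cases, and (8) gives $\nabla G(0,y)\le g$. Hence $Z(0,y)\ge\nu_1fy$. This proves (27) for $x=0$, because $\zeta_0(y)\le hy$ in case (b).

*The bound on $\nabla F$.* Assume (27) for $x-1$. We have $\nabla F(x,0)=h_1/R_1\ge f$. By (2), (25), and induction on $y$,

$$(\rho_1'+\rho_2')\nabla F(x,y)\ge h_1+\rho_2'(f-g)\ge(\rho_1'+\rho_2')f .$$

So $\nabla F(x,y)\ge f$ for all $y$.

*The bounds on $W$ and $Z$.* Note that $W(x,0)=0$. In case (a), the quantity $Z-h\nabla G$ at $(x-1,y+1)$ is nonnegative. Indeed, it is at least $Z$ when $\nabla G\ge0$, and it equals $h_1G-c(x,y)\nabla G>0$ when $\nabla G<0$. Hence (26) gives $W,Z\ge0$ at $(x,y)$ by induction on $y$.

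In case (b), (26) and (27) give

$$(W+Z)(x,y)\ge W(x,y-1)+\lambda_{x-1}(y)\zeta_{x-1}(y)+\sigma(y-1). \tag{28}$$

Again $W,Z\ge0$ for all $y\ge1$. Consequently, if $(j,y)$ is up and $1\le j\le x$, then $(j+1,y)$ is up. For $y\ge2$, either $(x,y)$ is up and $\lambda_x(y)=L$, or it is down and $\lambda_{x-1}(y)=\Lambda$. Thus $\lambda_x\le\lambda_{x-1}$ and $\zeta_x\le\zeta_{x-1}$. A second induction on $y\ge2$ in (28) now gives

$$(1+\lambda_x(y))Z(x,y)\ge\lambda_x(y-1)\zeta_x(y-1)+\sigma(y-1)+\lambda_x(y)\zeta_x(y)=(1+\lambda_x(y))\zeta_x(y).$$

*The bound on $\nabla G$.* Let $y\ge2$. If $\rho_1f+\rho_2g=h_1$, then (25) and $\nabla F\ge f$ give $\nabla G\le g$. This covers down states, idle states (which occur only in case (a)), and up states in case (c). For an up state in case (a) or (b), $Z\ge0$ and $v\ge0$ give

$$\nabla G\le h_1G/c\le\beta h_1\le g .$$

The induction is complete. We have shown $W\ge0$ in cases (a) and (b), and $\nabla F\ge\alpha h_1$ in case (c).

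*Part (ii).* Fix $y\ge2$ such that $2(r_1/R_1)^y<\xi_1/\mu_1$. Take $h=0$ and

$$\nu_2=\varepsilon,\qquad \mu_2=\frac{\xi_1\,\varepsilon\,p^y}{\nu_1(y+2)},$$

and let $\varepsilon\to0$. Then $\mu_2\le\min(\mu_1,\nu_2)$ eventually, $q\to0$, $\pi/p\to r_1/R_1$, and $K/\varepsilon\to\mu_1$.

We first show that $\tilde d(n)\ge0$ for $n\le y+1$. Suppose $2\le n\le y+1$ and $\tilde d(n-1)\ge0$. Iterating Lemma 3(i) gives

$$\omega(n)\ge p^{n-1}-\mu_2/r_1\ge(1-o(1))\,p^y .$$

If $\tilde d(n)<0$, then (7) gives

$$\varepsilon\,\omega(n)\le\nu_1F_1(n)<\frac{\nu_1\mu_2n}{\xi_1}\le\varepsilon p^y\,\frac{y+1}{y+2},$$

which is impossible for small $\varepsilon$. Thus $t_1(1)>y$.

Lemma 3(ii) now gives $\omega(n)\le p^{n-1}$ for $n\le y+1$. Also $\omega(y+2)\le qp^y$. This follows from Lemma 3(ii) if $(1,y+1)$ is up. If it is down, (8) at $(1,y)$ gives $\nu_1E_1+R_2\Delta E_1\ge0$ at $n=y+2$, with the same conclusion.

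Put $z=\hat v_2+\kappa n$. Then $z(2)=2$ and $\mathcal Lz=\omega-\mu_2/R_1$. Hence $z(n)\le\pi z(n-1)+\omega(n)^+$, and so $z(y+2)\le2\pi^y+yqp^y$. Since $\kappa(y+2)=\xi_1\varepsilon p^y/K$,

$$p^{-y}\,\hat v_2(y+2)\le2\Big(\frac{\pi}{p}\Big)^y+yq-\frac{\xi_1\varepsilon}{K}\ \longrightarrow\ 2\Big(\frac{r_1}{R_1}\Big)^y-\frac{\xi_1}{\mu_1}<0 .$$

If $(2,y)$ were up, we would have $\hat v_2(y+2)=v(2,y)\ge0$. So $t_1(2)\le y<t_1(1)$ for small $\varepsilon$. Theorem 1 then gives $t_1(2)=t_1(1)-1$. ∎
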